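# Group Consensus of Linear Multi-agent Systems under Nonnegative Directed Graphs without the Common Influence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wong characterized group consensus of identical stabilizable linear agents on a fixed nonnegative digraph that satisfies the inter-cluster common influence condition. This paper removes that condition and lets the graph vary arbitrarily in a compact set. The quotient graph is replaced by the restriction of each Laplacian to the largest common invariant subspace of clusterwise constant vectors. If every Laplacian has as many zero eigenvalues as its restriction, a Riccati gain with strong coupling gives exponential group consensus with no dwell time. For agents that are not asymptotically stable, this condition is also necessary on a fixed graph. Under switching it remains necessary with two provisos. First, convergence is uniform in the switching signal or the free motion of the agents is unbounded. Second, the design is regular, which covers single-input agents, Riccati gains, and all designs that tolerate a fluctuating coupling strength. Counterexamples show that neither proviso can be dropped. The coarsest clustering that meets the condition is also determined.

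**Index Terms:** Group consensus; coupled linear systems; switching digraphs; invariant subspaces

## I. Introduction

In the group consensus problem, the agents of a multi-agent system (MAS) are divided into clusters, and agreement is required only within each cluster. For nonnegative weights, the theory has largely been built on the *inter-cluster common influence condition*: all agents of a cluster receive the same total weight from any other given cluster. The clustering is then called an external equitable partition [2], [3].

Under this condition, Han, Lu and Chen [4], [5] showed that cluster spanning trees suffice for single integrators, also on time-varying graphs. Shang [6] gave a necessary and sufficient condition for discrete-time switching among undirected or doubly stochastic networks. For general linear agents on a fixed digraph, Liu and Wong [1, Theorem 1] proved that group consensus is achievable exactly when the Laplacians of the graph and of its quotient graph have the same number of zero eigenvalues.

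Common influence makes the group consensus manifold invariant. Group consensus only asks that trajectories approach this manifold, so the condition excludes networks that do solve the problem. For single integrators on a fixed graph this is understood: the limiting clusters can be read from the kernel of the Laplacian [7], and the clusters that form for all weights are studied in [8]. Under switching, the kernels of the separate graphs no longer decide the question (Section IV-B). Results for general linear agents under switching, such as [9], [10], concern global or leader-following consensus, whose manifold is always invariant. We know of no earlier necessary and sufficient condition for group consensus under arbitrary switching without common influence.

For stabilizable agents that are not asymptotically stable, this paper proves the following.

a) The theorem of [1] extends to every fixed nonnegative digraph and every clustering, with the same notion of consensus and the same controllers.

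b) It extends further to arbitrary switching in any compact set of digraphs. One count of zero eigenvalues is sufficient for exponential group consensus. It is necessary for uniform group consensus under regular designs, and uniformity is not needed if the free motion is unbounded. Neither qualification can be removed in general.

c) Every compact set of digraphs has a coarsest clustering that meets this condition. It is described by the edges alone when the weights vary independently in positive intervals.

*Notation:* $\mathbf e_l$ is the $l$th unit vector, $\sigma(M)$ is the spectrum of $M$, and $\otimes$ is the Kronecker product. $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|\cdot\|_1$ is the sum of absolute values. A real subspace and its complexification share one symbol.

## II. Problem Statement

Consider $L$ agents with states $x_l\in\mathbb R^n$ and

$$\dot x_l=Ax_l+Bu_l,\qquad u_l=\delta(t)K\sum_{k\ne l}w_{lk}(t)(x_k-x_l).$$

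Here $w_{lk}\ge0$ is the weight of the edge from $k$ to $l$, and $\delta>0$ is the coupling strength. The Laplacian $\mathcal L$ has off-diagonal entries $-w_{lk}$ and zero row sums. The stacked state obeys

$$\dot x=\big(I_L\otimes A-\delta(t)\mathcal L(t)\otimes BK\big)x. \tag{1}$$

A clustering $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_N\}$ is a partition of the agents. Let $\mathcal S\subset\mathbb R^L$ be the space of vectors that are constant on each cluster. Let $E$ have the rows $(\mathbf e_k-\mathbf e_l)^T$ for $k\ne l$ in a common cluster, so that $\ker E=\mathcal S$.

### A. The Group Consensus Problem

Let $\Omega$ be a set of Laplacians. A *design* consists of a gain $K$ and an interval $[\delta_1,\delta_2]$ with $0<\delta_1\le\delta_2$. A *signal* is a measurable map $t\mapsto(\mathcal L(t),\delta(t))\in\Omega\times[\delta_1,\delta_2]$. Write $\Psi(t)$ for the transition matrix of (1) from time $0$ to time $t$.

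**Definition 1.** A design achieves *group consensus* if $(E\otimes I_n)\Psi(t)\to0$ for every signal. Group consensus is *uniform* if this convergence is uniform over all signals. It is *exponential* if $\|(E\otimes I_n)\Psi(t)\|\le Ce^{-\rho t}$ with $C,\rho>0$ independent of the signal.

For $\Omega=\{\mathcal L\}$ and $\delta_1=\delta_2$, this is the problem of [1]. All necessity proofs below use only right-continuous piecewise constant signals.

**Definition 2.** A design is *regular* if at least one of the following holds:

- (R1) $\delta_1<\delta_2$;
- (R2) $\operatorname{rank}(BK)^2=\operatorname{rank}BK$;
- (R3) the agents have a single input.

### B. Useful Graph Theory

A node $r$ is an *ancestor* of $k$ if $r=k$ or a directed path leads from $r$ to $k$. A *source component* is a strongly connected component that no edge enters. Its *reach* is the set of nodes that have an ancestor in it. The *exclusive part* of a reach consists of its nodes that lie in no other reach.

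**Lemma 1 ([7]).** If the digraph of $\mathcal L$ has $m$ reaches, then zero is an eigenvalue of algebraic and geometric multiplicity $m$, and all other eigenvalues have positive real parts. The kernel has a basis $h_1,\dots,h_m$, where $h_p$ equals $1$ on the exclusive part of the $p$th reach and $0$ outside that reach.

The number $m$ is also the least number of directed trees in a spanning forest.

Let $\Phi(t,s)$ be the transition matrix of $\dot v=-\mathcal L(t)v$, and let $d$ bound the diagonal entries of $\mathcal L(t)$. The Peano–Baker series gives

$$\Phi(t,s)=e^{-d(t-s)}\sum_{p\ge0}\ \int_{s<t_1<\dots<t_p<t}(dI-\mathcal L(t_p))\cdots(dI-\mathcal L(t_1))\,dt_1\cdots dt_p. \tag{2}$$

Every term is entrywise nonnegative, and $\Phi$ is row stochastic. For constant $\mathcal L$ and $t>s$, the entry $\Phi_{kr}$ is positive exactly when $r$ is an ancestor of $k$.

A row stochastic matrix satisfies $\|\Phi^T\mu\|_1\le\|\mu\|_1$. If $\mu_k>0>\mu_l$, cancellation in the $r$th entry improves this to

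$$\|\Phi^T\mu\|_1\le\|\mu\|_1-2\min\{\mu_k\Phi_{kr},\,|\mu_l|\Phi_{lr}\}. \tag{3}$$

### C. Assumptions

The following assumption is in force throughout.

**Assumption 1.** The set $\Omega$ is nonempty and compact, $(A,B)$ is stabilizable, $A$ is not Hurwitz, and $N<L$.

The last two requirements exclude cases that $K=0$ solves. The common influence condition is equivalent to $\mathcal L\mathcal S\subset\mathcal S$. It is not assumed.

## III. Achieving Group Consensus

Without common influence, the quotient graph does not describe the motion of the clusters. We use instead the subspace

$$\mathcal W=\{v:\ E\mathcal L_k\cdots\mathcal L_1v=0\ \text{ for all }k\ge0\text{ and }\mathcal L_1,\dots,\mathcal L_k\in\Omega\}. \tag{4}$$

It is the largest subspace of $\mathcal S$ that is invariant under all members of $\Omega$, that is, the unobservable subspace familiar from switched systems [11]. Write $\mathcal L_{\mathcal W}$ for the restriction of $\mathcal L$ to $\mathcal W$.

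If all members of $\Omega$ have common influence, then $\mathcal W=\mathcal S$. In the basis of cluster indicators, $\mathcal L_{\mathcal W}$ is then the quotient Laplacian of [1].

### A. The Error System

Let the rows of $R$ be an orthonormal basis of $\mathcal W^\perp$, and put $\hat{\mathcal L}=R\mathcal LR^T$. Then $R\mathcal L=\hat{\mathcal L}R$ and $E=ER^TR$. The error $\hat x=(R\otimes I_n)x$ therefore bounds all intra-cluster differences up to a constant, and

$$\dot{\hat x}=\big(I\otimes A-\delta(t)\hat{\mathcal L}(t)\otimes BK\big)\hat x. \tag{5}$$

**Lemma 2.** For $\mathcal L\in\Omega$, the following are equivalent:

- (a) $\mathcal L$ and $\mathcal L_{\mathcal W}$ have the same number of zero eigenvalues.
- (b) All eigenvalues of $\hat{\mathcal L}$ have positive real parts.
- (c) $\ker\mathcal L\subset\mathcal W$.
- (d) For every nonzero real $\mu\in\mathcal W^\perp$, some nodes $k,l$ with $\mu_k>0>\mu_l$ have a common ancestor.

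*Proof.* The matrix $\mathcal L$ is similar to a block triangular matrix with diagonal blocks $\mathcal L_{\mathcal W}$ and $\hat{\mathcal L}$. With Lemma 1, this gives (a)⇔(b). Since zero is semisimple, its multiplicity in $\mathcal L_{\mathcal W}$ is $\dim(\ker\mathcal L\cap\mathcal W)$. This gives (a)⇔(c).

Assume (b). For $\mu\in\mathcal W^\perp$ we have $\mu^Te^{-\mathcal Lt}=\mu^TR^Te^{-\hat{\mathcal L}t}R\to0$. If $\mu$ violated (d), every entry of $\mu^Te^{-\mathcal Lt}$ would be a sum of terms of one sign. Its 1-norm would then stay equal to $\|\mu\|_1$, a contradiction.

If (b) fails, then $\hat{\mathcal L}$ is singular. Some nonzero real $\mu\in\mathcal W^\perp$ then satisfies $\mu^T\mathcal L=0$, so $\mu^Te^{-\mathcal L}=\mu^T$. By (3), this $\mu$ violates (d). ∎

Statement (d) takes the place of cluster spanning trees. It shows that all the graphs contract the same norm on $\mathcal W^\perp$, so switching cannot destroy their stability. The proof adapts the ergodicity coefficient argument used for $\mathcal S$ in [4]–[6] to a subspace that need not come from a partition.

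**Lemma 3.** If $\ker\mathcal L\subset\mathcal W$ for all $\mathcal L\in\Omega$, there are $c,\gamma>0$ such that, for every measurable $\mathcal L(\cdot)$ with values in $\Omega$, the transition matrix of $\dot v=-\hat{\mathcal L}(t)v$ satisfies

$$\|\hat\Phi(t,s)\|\le ce^{-\gamma(t-s)},\qquad t\ge s.$$

*Proof.* For $0<\epsilon<1$, let $\mathcal G_\epsilon(\mathcal L)$ be the unweighted digraph of edges of weight greater than $\epsilon$. Consider the compact set of pairs $(\mathcal L,\mu)\in\Omega\times\mathcal W^\perp$ with $\|\mu\|_1=1$. Let $O_\epsilon$ consist of the pairs for which some $k,l$ with $\mu_k>\epsilon$ and $\mu_l<-\epsilon$ have a common ancestor in $\mathcal G_\epsilon(\mathcal L)$.

The sets $O_\epsilon$ are relatively open and grow as $\epsilon$ decreases. By Lemma 2(d) they cover all pairs. Hence a single $O_\epsilon$ contains all pairs. Fix this $\epsilon$, and let $d$ bound the diagonal entries over $\Omega$.

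Each interval $[s,s+1]$ has a subset of measure at least $2^{-L^2}$ on which $\mathcal G_\epsilon(\mathcal L(t))$ is one and the same digraph. Suppose this digraph has a path of length $p<L$ from $r$ to $k$. Restricting the $p$th integral in (2) to that subset gives

$$\Phi_{kr}(s+1,s)\ge e^{-d}\frac{(\epsilon2^{-L^2})^p}{p!}\ge\theta:=e^{-d}\frac{(\epsilon2^{-L^2})^L}{L!}.$$

By (3) and the choice of $\epsilon$,

$$\|\Phi(s+1,s)^T\mu\|_1\le q\|\mu\|_1\quad\text{for all }\mu\in\mathcal W^\perp,\qquad q:=1-2\epsilon\theta\in(0,1).$$

Since $\Phi^T$ preserves $\mathcal W^\perp$, this bound can be iterated. As $\hat\Phi=R\Phi R^T$, the lemma follows with $c=\sqrt L/q$ and $\gamma=-\ln q$. ∎

### B. A Necessary and Sufficient Condition

The error $\hat x$ contains more than the intra-cluster differences, so stability of (5) is not obviously necessary. The next two lemmas address this point.

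**Lemma 4.** Let $\Omega=\{\mathcal L\}$ and $\delta_1=\delta_2=\delta$. Group consensus holds if and only if $A-\delta\lambda BK$ is Hurwitz for every $\lambda\in\sigma(\hat{\mathcal L})$.

*Proof.* Sufficiency follows by triangularizing $\hat{\mathcal L}$ in (5).

Conversely, let $\hat{\mathcal L}\hat w=\lambda\hat w$ with $\hat w\neq0$, and put $w=R^T\hat w\notin\mathcal W$. Then $E\mathcal L^jw=\lambda^jEw$ for all $j\ge0$, so $Ew\ne0$ by (4). The solution starting at $w\otimes\eta$ satisfies

$$(E\otimes I_n)x(t)=Ew\otimes e^{(A-\delta\lambda BK)t}\eta.$$

This must tend to zero for every $\eta\in\mathbb C^n$. ∎

**Lemma 5.** Consider a regular design such that $A-\lambda BK$ is Hurwitz for some $\lambda\in\mathbb C$. Let $v\in\mathbb R^L$, and let $A\xi=s_0\xi$ with $\xi\ne0$ and $\operatorname{Re}s_0\ge0$. Suppose that, for every piecewise constant signal, the solution starting at $v\otimes\xi$ stays in $\mathcal S\otimes\mathbb C^n$. Then $v\in\mathcal W$.

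The proof is in Appendix A. As in [1], fix $Q>0$ and let $P>0$ solve

$$PA+A^TP-PBB^TP=-Q. \tag{6}$$

**Theorem 1.** Under Assumption 1, the following are equivalent:

- (a) For every $\mathcal L\in\Omega$, the matrices $\mathcal L$ and $\mathcal L_{\mathcal W}$ have the same number of zero eigenvalues.
- (b) There is $\delta^*>0$ such that every design with $K=B^TP$ and $\delta_1\ge\delta^*$ achieves exponential group consensus.
- (c) Some regular design achieves uniform group consensus.

Moreover:

- (i) If $\sup_{t\ge0}\|e^{At}\|=\infty$, the word "uniform" may be deleted from (c).
- (ii) If $\Omega$ is a singleton, or if all its members have common influence, both "regular" and "uniform" may be deleted from (c).

*Proof.* **(a)⇒(b).** We combine Lemma 3 with the classical high-gain argument for minimum-phase systems. Assumption 1 implies $B\ne0$. Choose an orthogonal $U$ such that $T=U^TP^{1/2}$ satisfies

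$$TBB^TT^T=D=\operatorname{diag}(\kappa_1,\dots,\kappa_r,0,\dots,0),\qquad\kappa:=\min_{j\le r}\kappa_j>0.$$

Then $TBKT^{-1}=D$. Put $\tilde A=TAT^{-1}$, $a=\|\tilde A\|$ and $\alpha=\frac12\lambda_{\min}(P^{-1}Q)$. Equation (6) gives $\tilde A+\tilde A^T\le D-2\alpha I$. Hence the lower right block $\tilde A_{22}$, of size $n-r$, satisfies $\|e^{\tilde A_{22}t}\|\le e^{-\alpha t}$. With $c,\gamma$ from Lemma 3, define

$$\delta^*=\frac{\alpha+2ca(1+2a/\alpha)}{\gamma\kappa}. \tag{7}$$

Split $(I\otimes T)\hat x$ into $y$, which collects the first $r$ coordinates of each block, and $z$, which collects the rest. If $r=n$, set $z=0$.

The coupling does not act on $z$. On the vector of $j$th coordinates, $j\le r$, it acts as $-\kappa_j\delta(t)\hat{\mathcal L}(t)$. By Lemma 3 and the time change $\kappa_j\int_0^t\delta$, the transition matrix of this coupling term has norm at most $ce^{-\beta(t-s)}$, where $\beta=\gamma\kappa\delta_1$. Variation of constants yields

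$$\|y(t)\|\le ce^{-\beta t}\|y(0)\|+ca\int_0^te^{-\beta(t-s)}\big(\|y(s)\|+\|z(s)\|\big)ds,$$

$$\|z(t)\|\le e^{-\alpha t}\|z(0)\|+a\int_0^te^{-\alpha(t-s)}\|y(s)\|\,ds.$$

Let $Y$ and $Z$ be the suprema of $e^{\alpha s/2}\|y(s)\|$ and $e^{\alpha s/2}\|z(s)\|$ over $[0,t]$. For $\delta_1\ge\delta^*$ we have $\beta\ge\alpha$, and so

$$Y\le c\|y(0)\|+\frac{ca}{\beta-\alpha/2}(Y+Z),\qquad Z\le\|z(0)\|+\frac{2a}{\alpha}Y.$$

By (7), $\frac{ca}{\beta-\alpha/2}(1+2a/\alpha)\le\frac12$. Therefore $Y\le2c\|y(0)\|+\|z(0)\|$, and $Z$ is bounded accordingly. These bounds depend on neither $t$ nor the signal. This proves (b) with rate $\alpha/2$.

**(b)⇒(c).** The matrix $BB^TP$ is similar to $D$, so (R2) holds.

**(c)⇒(a), together with (i).** Suppose a regular design achieves group consensus, and that either the convergence is uniform or $e^{At}$ is unbounded. Lemma 4, applied to any one member of $\Omega$, shows that $A-\lambda BK$ is Hurwitz for some $\lambda\in\mathbb C$. The spectrum in that lemma is nonempty because $N<L$.

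Let $\Sigma$ be the set of transition matrices of piecewise constant signals over finite intervals, including the identity. Its members are invertible, and it is closed under products. Put $\bar E=E\otimes I_n$. We claim that

$$\sup_{\Psi\in\Sigma}\|\bar E\Psi\|<\infty. \tag{8}$$

Otherwise, invertibility gives $\sup_{\Psi\in\Sigma}\|\bar E\Psi\Psi'\|=\infty$ for each $\Psi'\in\Sigma$. Every finite piece of signal can then be prolonged by one time unit, and further until $\|\bar E\Psi(t)\|$ exceeds any given number. Repeating this produces a single signal with $\|\bar E\Psi(t_j)\|\ge j$ and $t_j\to\infty$. That contradicts group consensus.

Now fix $\mathcal L_0\in\Omega$ and a real $v\in\ker\mathcal L_0$, and define

$$\mathcal X=\{\eta\in\mathbb C^n:\ \bar E\Psi(v\otimes\eta)=0\text{ for all }\Psi\in\Sigma\}.$$

While $\mathcal L_0$ is active, $v\otimes\eta$ evolves as $v\otimes e^{At}\eta$. Hence $\mathcal X$ is $A$-invariant. Finitely many $\Psi_i\in\Sigma$ suffice to define $\mathcal X$, so

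$$|\eta|_*=\sum_i\|\bar E\Psi_i(v\otimes\eta)\|$$

is a norm on $\mathbb C^n/\mathcal X$.

The $i$th term of $|e^{At}\eta|_*$ is the disagreement obtained by holding $\mathcal L_0$ for time $t$ and then applying the signal of $\Psi_i$. By (8), $e^{At}$ is bounded on $\mathbb C^n/\mathcal X$. Under uniform group consensus it tends to zero there.

Suppose $A$ had no eigenvalue with nonnegative real part on $\mathcal X$. Its block triangular form would then show that $e^{At}$ is bounded on $\mathbb C^n$, and in the uniform case that $A$ is Hurwitz. This contradicts the hypotheses in either case. So $\mathcal X$ contains an eigenvector $\xi$ as required by Lemma 5, and $v\in\mathcal W$. Lemma 2 now gives (a).

**(ii).** In both cases, replacing $\Omega$ by any one of its members leaves $\mathcal W$ unchanged. Since $A$ is not Hurwitz, Lemma 4 shows that group consensus forces $0\notin\sigma(\hat{\mathcal L})$ for each $\mathcal L\in\Omega$. This is (a). ∎

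**Corollary 1.** Let $\Omega=\{\mathcal L\}$ for any nonnegative digraph. Under Assumption 1, some $K$ and constant $\delta$ achieve group consensus if and only if $\ker\mathcal L\subset\mathcal S$. In that case $K=B^TP$ works for every constant

$$\delta\ge\frac1{2\min_{\lambda\in\sigma(\hat{\mathcal L})}\operatorname{Re}\lambda}.$$

*Proof.* The kernel is $\mathcal L$-invariant, so it lies in $\mathcal W$ exactly when it lies in $\mathcal S$. Theorem 1(ii) gives the first claim. For the second, put $A_\lambda=A-\delta\lambda BB^TP$. As in [1], equation (6) gives

$$A_\lambda^*P+PA_\lambda=-Q-(2\delta\operatorname{Re}\lambda-1)PBB^TP<0,$$

and Lemma 4 applies. ∎

**Remark 1.** Theorem 1 of [1] is the case in which $\Omega$ is a singleton *and* has common influence. Part (ii) shows that either hypothesis alone gives an unqualified equivalence. Without common influence, agents of one cluster that start at the same state may separate before they converge again.

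**Remark 2.** Condition (a) does not involve $A$ or $B$. For a finite set of rational Laplacians it can be checked in polynomial time. Start with a basis chosen from the rows of $E$. Whenever $\mu^T$ has been selected and some $\mu^T\mathcal L$ is independent of the selected rows, add it. After fewer than $N$ additions the rows span $\mathcal W^\perp$. It remains to test whether they annihilate each $\ker\mathcal L$.

### C. Sharpness of the Theorem

Neither qualification in Theorem 1(c) can be deleted in general.

**Proposition 1.** There are systems satisfying Assumption 1, with $|\Omega|=2$, for which condition (a) fails although

1. a regular design achieves group consensus, or
2. a nonregular design achieves exponential group consensus.

The first example has three single integrators. The second has 22 agents with three inputs each. Both are constructed in Appendix B.

## IV. Consensus Patterns in Clusters

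### A. The Pattern under Strong Coupling

Let $\mathcal Z$ be the smallest subspace that contains every $\ker\mathcal L$, $\mathcal L\in\Omega$, and is invariant under $\Omega$. Let $\mathcal C^*$ be the partition in which $k$ and $l$ share a class exactly when $v_k=v_l$ for all $v\in\mathcal Z$. Both objects depend only on $\Omega$.

**Theorem 2.** Under Assumption 1:

1. A clustering satisfies condition (a) of Theorem 1 if and only if it refines $\mathcal C^*$.
2. For $K=B^TP$ and large enough $\delta_1$, the distance from $x(t)$ to $\mathcal Z\otimes\mathbb R^n$ decays exponentially, uniformly over all signals.
3. If $e^{At}$ is unbounded and $k,l$ lie in different classes of $\mathcal C^*$, then every regular design admits a signal and an initial state for which $x_k-x_l\not\to0$.

*Proof.* By Lemma 2, condition (a) means $\mathcal Z\subset\mathcal W$. Since $\mathcal Z$ is invariant, this is equivalent to $\mathcal Z\subset\mathcal S$, which proves part 1.

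Part 2 is trivial if $\mathcal Z=\mathbb R^L$. Otherwise, note that Lemmas 2 and 3 and the estimate of $\hat x$ in Theorem 1 use only that $\mathcal W$ is invariant and contains the kernels. They therefore apply with $\mathcal Z$ in its place.

For part 3, apply part 1 and Theorem 1(i) to the clustering whose only nonsingleton cluster is $\{k,l\}$. ∎

When the weights vary independently, the condition becomes purely topological.

**Corollary 2.** Fix a digraph, and let $\Omega$ consist of all its Laplacians with edge weights $w_{lk}\in[\underline w_{lk},\overline w_{lk}]$, where $0<\underline w_{lk}<\overline w_{lk}$. Condition (a) holds if and only if every cluster with at least two nodes lies in the exclusive part of a single reach.

*Proof.* Let $\mathcal Z'$ be the space of vectors that are constant on each exclusive part. It suffices to show $\mathcal Z=\mathcal Z'$. No edge enters an exclusive part, so $\mathcal Z'$ is invariant. It contains the kernels by Lemma 1, and hence $\mathcal Z\subset\mathcal Z'$.

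Varying one weight shows that $\mathcal Z$ is invariant under $\mathbf e_l(\mathbf e_l-\mathbf e_k)^T$ for every edge from $k$ to $l$. Suppose $\mathbf e_l\notin\mathcal Z$. For each such edge we then have $v_k=v_l$ on all of $\mathcal Z$, and consequently $\mathbf e_k\notin\mathcal Z$. By induction, every $v\in\mathcal Z$ is constant on the ancestors of $l$.

Taking $v=h_p$ shows that such an $l$ lies in only one reach. Thus $\mathcal Z$ contains $\mathbf e_l$ for every $l$ outside the exclusive parts. These vectors and the $h_p$ span $\mathcal Z'$. ∎

### B. An Example

Take six agents, with cluster $\{5,6\}$ and four singleton clusters. For $p\in[0,1]$ and $w>0$, let $\mathcal L(p,w)$ have the weights

$$w_{31}=p,\quad w_{32}=1-p,\quad w_{41}=w(1-p),\quad w_{42}=wp,\quad w_{51}=w_{52}=w_{63}=w_{64}=1,$$

and no others. Each of these graphs contains cluster spanning trees, and none has common influence. The kernel consists of the vectors

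$$\Big(v_1,\ v_2,\ pv_1+(1-p)v_2,\ (1-p)v_1+pv_2,\ \tfrac{v_1+v_2}2,\ \tfrac{v_1+v_2}2\Big)^T.$$

With $\mu_1=\mathbf e_6-\mathbf e_5$ and $\mu_2=\mathbf e_3+\mathbf e_4-\mathbf e_1-\mathbf e_2$, one finds

$$\mathcal L^T\mu_1=2\mu_1-\mu_2,\qquad\mathcal L^T\mu_2=\mu_2+(w-1)\big(\mathbf e_4-(1-p)\mathbf e_1-p\mathbf e_2\big).$$

*A fixed graph.* By Corollary 1, each graph alone admits group consensus. For $p=1/3$ we have $\mathcal C^*=\mathcal C$, so this conclusion cannot be obtained by applying [1] to a coarser clustering.

*A family that meets the condition.* For $\Omega=\{\mathcal L(p,1):0\le p\le1\}$, we have $\mathcal W^\perp=\operatorname{span}\{\mu_1,\mu_2\}$ and $\sigma(\hat{\mathcal L})=\{1,2\}$. Exponential group consensus is achievable however $p(t)$ varies.

*A family that does not.* For $\Omega=\{\mathcal L(1/3,2),\mathcal L(2/3,2)\}$, subtracting the two values of $\mathcal L^T\mu_2$ gives $\mathbf e_1-\mathbf e_2\in\mathcal W^\perp$. Condition (a) fails, although the two graphs have the same edges and each works alone. By Theorem 1(i), no design brings single-input double integrators to group consensus under all signals.

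## V. Conclusions

The eigenvalue count of Liu and Wong remains valid without common influence once the quotient Laplacian is replaced by $\mathcal L_{\mathcal W}$. It decides group consensus on every fixed nonnegative digraph. Under arbitrary switching in a compact set, it decides uniform group consensus by regular designs, and uniformity is not needed when $e^{At}$ is unbounded.

Two switching cases are not characterized here: nonuniform convergence when $e^{At}$ is bounded, and nonregular designs. Proposition 1 shows that the condition is not necessary in either. The threshold (7) is conservative, and the least sufficient coupling strength under switching is not determined.

## Appendix A: Proof of Lemma 5

Write $F=BK$. Since $A-\lambda F$ is Hurwitz, $F\xi\ne0$.

*Case (R1).* Let $\mathcal U$ be the space of complex initial states whose solutions stay in $\mathcal S\otimes\mathbb C^n$ for all piecewise constant signals. It is invariant under each constant-signal flow, and hence under each $I\otimes A-\delta\mathcal L\otimes F$. Taking two values of $\delta$ shows that it is invariant under $I\otimes A$ and $\mathcal L\otimes F$ separately. It is therefore invariant under $\mathcal L\otimes H(s)$, where $H(s)=(sI-A)^{-1}F$ and $s\notin\sigma(A)$.

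Suppose $v\notin\mathcal W$. Since $v\in\mathcal S$, we have $E\mathcal L_k\cdots\mathcal L_1v\ne0$ for some $k\ge1$ and $\mathcal L_i\in\Omega$. The vector $\mathcal L_k\cdots\mathcal L_1v\otimes H(s)^k\xi$ lies in $\mathcal U$, so $H(s)^k\xi=0$. Define

$$\eta(s,z)=\sum_{j=0}^{k-1}(-z)^jH(s)^j\xi.$$

Then $(I+zH(s))\eta=\xi$, and so

$$(sI-A+zF)\,\eta(s,z)=(s-s_0)\xi. \tag{9}$$

Let $p\ge0$ be the largest pole order at $s_0$ among the functions $H(s)^j\xi$, $0\le j<k$. The limit $\eta_0(z)=\lim_{s\to s_0}(s-s_0)^p\eta(s,z)$ is a nonzero vector polynomial. By (9), $(s_0I-A+zF)\eta_0(z)=0$.

Thus $\det(s_0I-A+zF)$ vanishes for all but finitely many $z$, and hence for all $z$. Taking $z=\lambda$ contradicts the stability of $A-\lambda F$.

*Cases (R2) and (R3).* Take a full-rank factorization $F=B_1K_1$, and put $G(s)=K_1(sI-A)^{-1}B_1$. We first show that $\det G\not\equiv0$. Under (R2), $K_1B_1$ is invertible and $sG(s)\to K_1B_1$ as $s\to\infty$. Under (R3), $G$ is scalar and

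$$\det(sI-A+\lambda F)=\det(sI-A)\,(1+\lambda G(s)),$$

so $G\equiv0$ would make $A$ Hurwitz.

Fix $\delta=\delta_1$. Let $X(t)$ be the matrix with rows $x_l(t)^T$, where $X(0)=v\xi^T$, and put $Y=XK_1^T$. Let $\mathcal Y\subset\mathbb C^L$ be spanned by the columns of $Y(t)$ over all times and all piecewise constant signals. By hypothesis $\mathcal Y\subset\mathcal S$. Since $K_1\xi\ne0$, also $v\in\mathcal Y$.

Take $\mu\in\mathbb C^L$ with $\mu^T\mathcal Y=0$. The vector $\zeta=X^T\mu$ satisfies

$$\dot\zeta=A\zeta+B_1\omega,\qquad\zeta(0)=0,\qquad K_1\zeta\equiv0,$$

where $\omega(t)=-\delta Y(t)^T\mathcal L(t)^T\mu$. The input $\omega$ grows at most exponentially, and its Laplace transform is annihilated by $G(s)$. Hence $\omega=0$ almost everywhere, and by right continuity everywhere.

A switch at time $t$ can give $\mathcal L(t)$ any value in $\Omega$ without changing $Y(t)$. Therefore $\mu^T\mathcal L\mathcal Y=0$ for all $\mathcal L\in\Omega$. So $\mathcal Y$ is an invariant subspace of $\mathcal S$, and $v\in\mathcal Y\subset\mathcal W$. ∎

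## Appendix B: Proof of Proposition 1

### A. Part 1

Take the clusters $\{1,2\}$ and $\{3\}$. Let $\mathcal L_0$ be the Laplacian of the undirected edge $1$–$2$, and $\mathcal L_1$ that of the undirected path $1$–$2$–$3$, with unit weights. Then $\mathbf e_3\in\ker\mathcal L_0$ and $\mathcal L_1\mathbf e_3\notin\mathcal S$, so (a) fails.

For $A=0$ and $B=K=1$, every signal gives

$$\tfrac d{dt}\|x\|^2\le-2\delta_1(x_1-x_2)^2.$$

Thus $x_1-x_2$ is square integrable and Lipschitz, and it tends to zero. ∎

### B. Part 2

*The agents.* Define the polynomial matrix $\Gamma(z)=J(z)^{-1}M(z)J(z)$ and the vector $b$ by

$$J(z)=\begin{bmatrix}1&z^2&0\\0&1&0\\0&0&1\end{bmatrix},\qquad M(z)=\begin{bmatrix}z^2&0&0\\z^2&0&z\\z-z^3&0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\\0\end{bmatrix}.$$

Then $\Gamma(0)=0$, $\Gamma(1)b=b$, and $\Gamma(z)$ has eigenvalues $z^2,0,0$. Only the first column of $M(u)^2$ is nonzero. Hence the rows of $\Gamma(u)^2$ are multiples of $r(u)=[1,u^2,0]$, and $\Gamma(u)^3=u^2\Gamma(u)^2$.

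For $j=1,2,3$, the first two entries of $M(z)^jJ(z)b$ are $(z^4,z^4)$, $(z^6,z^4)$ and $(z^8,z^6)$. Since $r(u)J(z)^{-1}=[1,u^2-z^2,0]$,

$$r(u)[\Gamma(z)^2-\Gamma(z)]b=z^6-z^4,\qquad r(u)[\Gamma(z)^3-\Gamma(z)^2]b=u^2(z^6-z^4).$$

It follows that, for all $u$ and $z$,

$$\big[\Gamma(u)^3\Gamma(z)^2+\Gamma(u)^2\Gamma(z)^2\big]b=\big[\Gamma(u)^3\Gamma(z)+\Gamma(u)^2\Gamma(z)^3\big]b. \tag{10}$$

Choose a realization $\Gamma(\frac1{s+1})=K(sI-A_1)^{-1}B$ with $\sigma(A_1)=\{-1\}$. Put $A=A_1+BK$ and $\delta_1=\delta_2=1$. Then $(A,B)$ is stabilizable, and

$$\det(sI-A)=(s+1)^n\big(1-(s+1)^{-2}\big)=s(s+2)(s+1)^{n-2}.$$

If $A\xi=0$, then $K\xi=\Gamma(1)K\xi$, so $K\xi$ is a multiple of $b$. The output $Kx$ of an uncoupled agent therefore converges exponentially to a multiple of $b$.

*The graphs.* Take two leaders $o_0,o_1$ with no incoming edges, and two nodes $k,l$. Add four chains, one with $i+j$ nodes for each of

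$$(i,j)=(2,3),\ (2,2),\ (1,3),\ (3,2).$$

In $\mathcal L_1$, the first node of each chain listens to $o_1$ and every other chain node listens to its predecessor, with weight $1$. In $\mathcal L_0$, nodes $1$ and $i+1$ of each chain listen to $o_0$ instead.

In both graphs, $k$ listens to the last nodes of the first two chains and $l$ to the last nodes of the other two, with weights $1/2$. The only nonsingleton cluster is $\{k,l\}$. We have $\mathbf e_{o_1}\in\ker\mathcal L_0$, while

$$(I-\mathcal L_0)^3(\mathcal L_0-\mathcal L_1)^2\mathbf e_{o_1}=\tfrac12\mathbf e_l\notin\mathcal S.$$

So (a) fails.

*Convergence.* Let $\tau(t)\in\{0,1\}$ be the index of the active graph. Subtracting $x_{o_0}$ from all states, we may assume $x_{o_0}=0$. Every nonleader has in-degree $1$. It therefore has state matrix $A_1$ and is driven by the weighted outputs $Kx$ of its neighbours.

The nonleaders form a cascade of exponentially stable systems with bounded interconnections. The responses to their initial states, and to the decaying part of $Kx_{o_1}$, thus decay exponentially and uniformly in $\tau$.

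It remains to consider zero initial states and $Kx_{o_1}\equiv b$. Let $g_i$ be the impulse response of $\Gamma(\frac1{s+1})^i$. The output of chain $(i,j)$ is

$$\int_{0<t_1<t_2<t}\tau(t_2)\tau(t_1)\,g_j(t-t_2)\,g_i(t_2-t_1)\,b\ dt_1\,dt_2.$$

Inverting the Laplace transform in each variable of (10) gives, for all $t',t''>0$,

$$\big[g_3(t')g_2(t'')+g_2(t')g_2(t'')\big]b=\big[g_3(t')g_1(t'')+g_2(t')g_3(t'')\big]b.$$

Hence $k$ and $l$ receive identical inputs for every signal, and this part of the response contributes nothing to $x_k-x_l$. Group consensus is exponential. By Theorem 1, the design is not regular. ∎
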